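# Optimal Communication for Approximate Pure Equilibria in Potential Games with Many Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many communication attempts $N$ agents need to reach an equilibrium when each knows only its own utility and each point-to-point attempt succeeds with probability $p$. The game is an exact potential game with $K$ actions per agent and utilities in $[0,1]$. The target is a pure $\epsilon$-Nash equilibrium. If messages have $K^\beta$ bits, we show that the optimal worst-case expected number of attempts is $\Theta(N^2/(p\epsilon))$ for fixed $0<\beta<1$ and $\Theta(N/(p\epsilon))$ for fixed $\beta>1$. This holds for large $N$, small $\epsilon$, a horizon $T$ of at least order $N\log N/(p\epsilon)$, and $K$ at least a polynomial, depending on $\beta$, in $N$, $1/\epsilon$, $1/p$ and $\log T$. The lower bounds apply to all randomized protocols. Below the threshold, announcing every action change to everyone is optimal. Above it, agents save a factor of $N$ by computing the effect of their moves on the incentives of others.**

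## I. Introduction

Robots that divide tasks and radios that divide channels pay for every packet they send, and some packets are lost. Aydın and Eksin [1] model such a system as a game over a random network in which agents decide when to transmit and to whom. An agent transmits when it has news that could affect the receiver's assessment of its utility. They prove that decentralized fictitious play with this rule reaches a pure Nash equilibrium (NE) in weakly acyclic games. In their simulations the rule saves about half of the attempts; see also [2]. This leaves the underlying questions open. How few attempts could any rule make, and how much is gained by choosing the receivers?

We answer these questions for approximate pure equilibria of potential games [3] with many actions. Potential games are weakly acyclic and include the channel interference game of [1]. Let $M^*$ be the least worst-case expected number of attempts with messages of $K^\beta$ bits. Under the conditions in the abstract, our main result (Theorem 2) is

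$$
M^*=\begin{cases}\Theta\big(N^2/(p\epsilon)\big),&0<\beta<1,\\ \Theta\big(N/(p\epsilon)\big),&\beta>1.\end{cases}
$$

With short messages, no way of selecting receivers, relaying information or exploiting silence improves on announcing every change by more than a constant factor. With long messages, one delivery per change suffices. For every $K\ge2$, we also show that order $N/(p\epsilon)$ attempts and $N/\epsilon$ rounds are necessary up to polylogarithmic factors, provided $N$ and $1/\epsilon$ exceed such factors (Theorem 1). When $K$ is also exponential in $1/\epsilon$, the quadratic bound extends to exact and well-supported mixed equilibria (Theorem 3).

Hart and Mansour [4] use communication complexity to bound learning by agents with private utilities. The closest results to ours are [5] and [6]. Babichenko, Dobzinski and Nisan [5] prove that a pure NE of a potential game requires $K^{\Omega(1)}$ bits for two agents and $2^{\Omega(N)}$ bits for two actions. Babichenko and Rubinstein [6] prove bounds of $K^{\Omega(1)}$ and $2^{\Omega(\sqrt N)}$ for mixed equilibria. These bounds concern exact equilibria or very small $\epsilon$, and they divide the agents between two sides. Two sides can simulate best-response dynamics with $O(N/\epsilon)$ messages, so communication across one such cut cannot account for a quadratic cost. Multiparty bounds such as [7] count bits for other problems, whereas we count messages that may each be long.

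Several ingredients come from earlier work. Our hidden chain is a variant of pointer chasing [8], with pointers concealed in set intersections as in [9]. Private vetoes on a common objective appear in [5], and alternating sets of reporting agents appear in [6]. The contributions here are a lower bound for chains whose owners are hidden, an embedding of order $N/\epsilon$ chain steps in a game with bounded utilities, and the matching protocol for long messages.

## II. Potential Games over Random Networks

There are $N\ge2$ agents, each with action set $\mathcal A=\{1,\dots,K\}$, where $K\ge2$. Agent $i$ privately knows its utility $u_i:\mathcal A^N\to[0,1]$. In [1], utilities are expectations under beliefs that converge over time. Here each agent is given its limiting utility at the start.

**Definition 1 (Potential game and $\epsilon$-NE)** *The game is a potential game if some function $\Phi$ satisfies*
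$$u_i(x,a_{-i})-u_i(a)=\Phi(x,a_{-i})-\Phi(a)\tag{1}$$
*for all $i$, $x$ and $a$. For $0<\epsilon\le1$, a profile $a$ is a pure $\epsilon$-NE if all these differences are at most $\epsilon$.*

Any two profiles are joined by $N$ unilateral changes, so the values of $\Phi$ differ by at most $N$.

**Communication network.** In each round $t=1,\dots,T$, agent $i$ may attempt to send one message of at most $b$ bits to each agent $j$. It is delivered if $c_{ij}(t)=1$, where the link variables $c_{ij}(t)$ are independent Bernoulli$(p)$ and $0<p\le1$. A delivered message can be used from the next round. Failed attempts are invisible to the receiver. As in [1], acknowledgements are reliable, and we do not charge for them. Each attempt is chosen before its link variable is drawn, so
$$\mathbb E[\text{deliveries}]=p\,\mathbb E[\text{attempts}].\tag{2}$$

**Protocols.** An agent's attempts may be any function of its utility, a shared random string, and the messages and acknowledgements it has received, including their timing. After round $T$, each agent outputs its own action. A protocol *succeeds* if, in every potential game, the output is a pure $\epsilon$-NE with probability at least $1/2$. Its *cost* is the supremum over these games of the expected number of attempts. Let $M^*$ be the infimum of the costs of successful protocols.

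A finite horizon is needed because waiting times can encode information [10]. It enters the lower bounds only through
$$S=\left\lceil \frac{N\log(2T)}{p\epsilon}\right\rceil .$$
Logarithms are in base 2, and $c$ denotes a sufficiently large absolute constant.

Both protocols below start from $a=(1,\dots,1)$ and repeat each transmission until it is acknowledged.

### A. Announcing Every Change

The first protocol is ordinary best-response dynamics.

**Algorithm 1** (agent 1 holds the first turn)

1. The holder of the turn switches to a best response and sends its action to everyone.
2. Each receiver updates its copy of $a$ and replies whether it can gain more than $\epsilon$.
3. The holder passes the turn to an agent who can. If there is none, communication stops.

**Lemma 1** *If $b\ge\log K+3$ and $T\ge cN\log N/(p\epsilon)$, then $M^*\le4N^2/(p\epsilon)$.*

*Proof:* Every turn after the first raises $\Phi$ by more than $\epsilon$, so there are at most $2N/\epsilon$ turns. A turn uses at most $2N$ deliveries, and (2) gives the cost. Each of its three stages waits for at most $N$ geometric variables and takes $O(\log N/p)$ rounds in expectation. Markov's inequality gives success by round $T$. ■

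### B. Passing a Ledger

In a potential game, a sender can compute the exact effect of its move on a receiver's incentives. Let $e_j(y)=u_j(y,a_{-j})-u_j(1,a_{-j})$. When agent $i\ne j$ switches from $a_i$ to $x$, the number $e_j(y)$ changes by
$$[u_i(x,y)-u_i(a_i,y)]-[u_i(x,1)-u_i(a_i,1)].\tag{3}$$
Here the two arguments are the actions of $i$ and $j$, and all other actions are fixed. Indeed, by (1), both the change and (3) equal $\Phi(x,y)-\Phi(a_i,y)-\Phi(x,1)+\Phi(a_i,1)$. This is the four-cycle identity of [3]. It involves only the mover's utility.

A *ledger* contains $a$ and estimates $\hat e_j(y)$ for all $j$ and $y$, rounded to multiples of $\epsilon^2/(48N)$.

**Algorithm 2**

1. The ledger visits every agent once, and each agent enters its own row.
2. The holder looks for $i$ and $x$ with $\hat e_i(x)-\hat e_i(a_i)>\epsilon/2$. If there are none, communication stops.
3. The ledger goes to $i$, who switches to $x$, updates the other rows by (3), and returns to Step 2.

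**Lemma 2** *If $b\ge cNK\log(N/\epsilon)$ and $T\ge cN/(p\epsilon)$, then $M^*\le5N/(p\epsilon)$.*

*Proof:* After $s\le5N/\epsilon$ moves, each entry has error at most $(s+1)\epsilon^2/(48N)\le\epsilon/8$. Each of these moves therefore gains more than $\epsilon/4$, so the protocol stops within $4N/\epsilon$ moves. At that point no agent can gain more than $3\epsilon/4$. The ledger fits in one message and is delivered at most $N+4N/\epsilon$ times. Apply (2) and Markov's inequality. ■

## III. Optimality Analysis

The lower bounds rest on three lemmas. Lemma 3 shows that a step of a hidden chain cannot be detected until one of its owners is contacted. Lemma 4 converts this into a count of attempts. Lemma 5 gives a game in which every pure $\epsilon$-NE reveals the end of the chain.

We assume $N\ge100$, so $S\ge100$. The agents will be partitioned into *parties*. Members of a party may pool their information for free, and we count only messages between parties.

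### A. Hidden Chains

**Definition 2 (Hidden chain)** *A hidden chain with $2\le L\le S$ steps has the following components.*

1. *Tokens. The token $v_0\in\Sigma_0$ is fixed. The tokens $v_1,\dots,v_L$ are independent and uniform on finite sets $\Sigma_1,\dots,\Sigma_L$, with $100\le|\Sigma_L|\le b^2S^{32}$.*
2. *Owners. The nonempty random sets of parties $O_1,\dots,O_L$ are independent of the tokens. Consecutive sets are disjoint, and $O_L$ is one fixed party.*
3. *Cards. A card of step $k$ is an input–output pair in $\Sigma_{k-1}\times\Gamma_k$, where $\Sigma_k$ is $\Gamma_k$ or a Cartesian power of it. The true card of $i\in O_k$ has input $v_{k-1}$. Its output is a coordinate of $v_k$ determined by $k$ and $i$.*
4. *Lists. For every step, every party draws a private list of $R=bS^{13}$ independent uniform cards. Step $k$ is then planted: each owner's true card overwrites an independent uniform position in its list for that step.*

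*A step $k\ge2$ is $g$-hidden if $\mathbb P(i\in O_k\mid O_1,\dots,O_{k-1})\le1/g$ for every party $i$.*

The parties see only their lists, and the last owner must guess $v_L$. Let $Q_k$ be the distribution in which only steps $1,\dots,k$ are planted, with expectation $\mathbb E_k$. The actual distribution is $Q_L$.

Fix a protocol, defined arbitrarily on impossible histories. Set $\tau_1=0$. Let $\tau_k$ be the first round after $\tau_{k-1}$ in which a party of $O_k$ receives a message, or $\infty$ if there is none. For $k\ge2$ and $i\in O_k$, the *record* $h_{k,i}$ consists of

- the time $\tau_{k-1}$ and the messages that $i$ received up to that round;
- the attempts in all $T$ rounds, and the guess if any, that $i$ would make if it received nothing later.

The records for $k=1$ are empty. Let $\gamma$ collect the tokens, owners, planting positions, shared random string and link variables. Define
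$$W_k=\big(\gamma,\ \text{the lists of all parties outside }O_k,\ (h_{k,i})_{i\in O_k}\big).$$
The parties in $O_k$ follow their records through round $\tau_k$. Hence $W_k$ determines $\tau_1,\dots,\tau_k$ and all deliveries through round $\tau_k$. Since $O_k\cap O_{k+1}=\emptyset$, it also determines the records $h_{k+1,i}$.

**Lemma 3 (hiding property)** *Suppose no party ever makes more than $S^3$ attempts. If an event is determined by $W_j$ for each $j\ge k$, then its probabilities under $Q_L$ and $Q_{k-1}$ differ by at most $0.01$.*

*Proof:* Let $\eta_k$ be the total variation distance between the laws of $W_k$ under $Q_k$ and $Q_{k-1}$. It suffices to show $\eta_k\le kS^{-3}$, since then $\sum_k\eta_k\le1/S$. Clearly $\eta_1=0$.

For $k\ge2$, fix $\gamma$ and the lists outside $O_k$. By induction on rounds, the records of $O_k$ take prescribed values exactly when two conditions hold:

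(i) Running the outside parties against the prescribed attempts produces the prescribed time and receptions.

(ii) For each $i\in O_k$, the lists of $i$, together with its prescribed receptions, produce its prescribed attempts and guess.

Condition (i) does not involve the lists of $O_k$. Given $\gamma$, different parties have independent lists. Let $\lambda_{k,i}$ be the probability given $\gamma$ of party $i$'s condition in (ii) under $Q_k$, divided by the same probability under $Q_{k-1}$. It is a function of $\gamma$ and $h_{k,i}$. The likelihood ratio of $W_k$ is $\prod_i\lambda_{k,i}$, so
$$\eta_k=\mathbb E_{k-1}\Big(1-\prod_{i\in O_k}\lambda_{k,i}\Big)_+ .\tag{4}$$
For every $k\ge1$, the integrand in (4) for step $k+1$ is a function of $W_k$ with values in $[0,1]$. Replacing $Q_k$ by $Q_{k-1}$ changes its mean by at most $\eta_k$. Using $(1-\prod\lambda_i)_+\le\sum(1-\lambda_i)_+$, we get
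$$\eta_{k+1}\le\eta_k+\mathbb E_{k-1}\sum_{i\in O_{k+1}}(1-\lambda_{k+1,i})_+ .\tag{5}$$
There are at most $N\le S$ terms. We condition on the owners and bound each term by $S^{-4}$.

Fix $i\in O_{k+1}$ and write $h=h_{k+1,i}$. Obtain $Q'$ from $Q_{k-1}$ by also planting the true card of $i$ for step $k+1$. Since $i\notin O_k$, the lists of $i$ have the same conditional law under $Q'$ as under $Q_{k+1}$, and the same under $Q_{k-1}$ as under $Q_k$. Apply the factorization above to $i$ alone. It shows that $\mathbb E_{k-1}(1-\lambda_{k+1,i})_+$ is the total variation distance between the laws of
$$(\gamma,\ \text{the lists of the other parties},\ h)\tag{6}$$
under $Q'$ and $Q_{k-1}$.

Let $C=(C_1,\dots,C_R)$ be the list of $i$ for step $k+1$, let $r$ be its planting position, and let $w$ be its true card. Let $\xi$ contain all other lists and all of $\gamma$ except $r$, $v_k$ and $v_{k+1}$. Steps $1,\dots,k-1$ do not use these two tokens, so $w$ is uniform and independent of $(\xi,r)$. Thus $(\xi,C,r)$ has the same law under both distributions: its three components are independent and $C$ is uniform. The record $h$ is a function of $(\xi,C)$.

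Under $Q'$ we have $w=C_r$, whereas under $Q_{k-1}$ the card $w$ is independent of $(\xi,C,r)$. Under both, the remaining coordinates of $v_{k+1}$ are independent and uniform. The distance for (6) is therefore at most the distance for $(\xi,r,w,h)$. The relative entropy of the latter tuple is
$$\frac1R\sum_{r=1}^R I(C_r;h\mid\xi)\le\frac{I(C;h\mid\xi)}R,\tag{7}$$
where the inequality uses the independence of the $C_r$.

Given $\xi$, the record is determined by its attempts and guess, because its time and receptions can be recovered by simulation. An attempt, including its round, sender and receiver, is described by $b+S$ bits. Hence
$$I(C;h\mid\xi)\le S^3(b+S)+\log|\Sigma_L|\le bS^5.$$
So (7) is at most $S^{-8}$. By Pinsker's inequality, total variation is at most the square root of relative entropy, which gives the bound $S^{-4}$. Now (5) yields $\eta_{k+1}\le\eta_k+S^{-3}$. ■

Records include everything a party would do while hearing nothing. This is how Lemma 3 accounts for information conveyed by silence.

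**Lemma 4 (cost of following a chain)** *Suppose a protocol guesses $v_L$ with probability at least $0.48$ under $Q_L$. Then $T\ge L-1$, and the expected number of attempts is at least $(L-1)/(4p)$. If $L'$ steps are $g$-hidden, it is also at least $gL'/(40p)$.*

*Proof:* If $T\le S$, no party can make more than $TN^2\le S^3$ attempts. If $T>S$, the first claim holds. In that case we may assume that the expected number of attempts is at most $S^2$, since $g\le N$ makes both claimed bounds smaller than this. In either case, silencing each party after $S^3$ attempts changes the execution with probability at most $0.01$. We analyze the protocol with this cap.

The event that $\tau_L=\infty$ and the guess is correct is determined by $W_L$. Under $Q_{L-1}$, the token $v_L$ is independent of the execution, so this event has probability at most $0.01$. By Lemma 3, it has probability at most $0.02$ under $Q_L$. Therefore
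$$Q_L(\tau_L<\infty)\ge0.48-0.01-0.02=0.45 .$$
When $\tau_L<\infty$, there are at least $L-1$ rounds with a delivery. This proves the first claim. Removing the cap and applying (2) proves the second.

Let $k$ be $g$-hidden. Let $E_k$ be the event that $\tau_k<\infty$ and fewer than $g/10$ deliveries occur in rounds $(\tau_{k-1},\tau_k]$. On $E_k$, an owner of step $k$ receives one of the first $\lfloor g/10\rfloor$ deliveries after $\tau_{k-1}$, with ties ordered by a fixed rule. Under $Q_{k-1}$, given the earlier owners, these receivers are independent of $O_k$. Thus $Q_{k-1}(E_k)\le0.1$, and Lemma 3 gives $Q_L(E_k)\le0.11$.

Consequently, with probability at least $0.45-0.11-0.01=0.33$, the original protocol makes at least $g/10$ deliveries in $(\tau_{k-1},\tau_k]$. These intervals are disjoint. Sum over the hidden steps and apply (2). ■

### B. A Game That Follows the Chain

The game rewards progress along a chain. One agent can change the potential by only a bounded amount, so we divide the chain into phases, each with its own agents to hold the progress made.

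Fix integers $d\ge1$ and $D\ge0$, and put
$$J=d^2+d+1,\qquad n=\Big\lfloor\frac N{8(2d+1)}\Big\rfloor,\qquad m=\Big\lfloor\frac1{80\epsilon J(D+2)}\Big\rfloor .$$
Take sets $X$ and $Z$ with $|X|=bS^{16}$ and $|Z|=|X|^2$. We require
$$n,m\ge1,\qquad K^d\ge nm|Z|.\tag{8}$$
If $D\ge1$, we also take a set $Y$, put $g=\lfloor N/(2D)\rfloor$, and require
$$g\ge1,\qquad |X|\le|Y|^D\le K^d/(nm),\qquad K>nm|X||Y|.\tag{9}$$

**Parties.** There are $nm$ *levels*, divided into $n$ *phases* of $m$ consecutive levels. Each phase has two pairs of *teams*. One pair serves its odd levels and the other serves its even levels. A pair consists of an A-team and a B-team, and each team is a party of $2d+1$ agents. There are also $D$ *groups* of $g$ *workers*. Each worker is its own party, as is each leftover agent.

**Chain.** Level $\ell$ starts from a token $x_{\ell-1}\in X$, with $x_0=v_0$, and has three steps.

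1. The worker step has token $y_\ell\in Y^D$. For each $t\le D$, an independently and uniformly chosen member of group $t$ owns the true card $(x_{\ell-1},y_{\ell,t})$.
2. The A-team owns the true card $(y_\ell,z_\ell)$, with $z_\ell\in Z$.
3. The B-team owns the true card $(z_\ell,x_\ell)$, with $x_\ell\in X$.

If $D=0$, we omit the worker step and set $y_\ell=x_{\ell-1}$. In both cases $L\le3nm\le S$. The worker steps after the first are $g$-hidden.

**Actions.** In a team, $d$ agents jointly encode a *key*, which is a level and an input. Another $d$ agents encode a *value*, which is an output. The last agent raises a *flag* by playing action 2. With its flag raised, the team *shows* the encoded card. A worker shows nothing by playing action 1, and its other actions encode a level and a card. By (8) and (9), we can fix injective encodings for all of these.

A raised flag is *illegal* unless it shows a card from the team's list for one of its own steps. A worker's action other than 1 is illegal unless it shows a card from the worker's list for that level's worker step. Strings that encode no card show nothing.

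**Progress.** A level is *confirmed* if both its teams show cards of that level and the A-output equals the B-input. Let $q_j\in\{0,\dots,m\}$ be the rank within phase $j$ of its highest confirmed level, with $q_j=0$ if there is none.

We next define a number $s\le D+1$ and at most one *wanted* team. If all $q_j=m$, then $s=0$ and no team is wanted. Otherwise let $j$ be the first phase with $q_j<m$, and call $\ell=(j-1)m+q_j+1$ the *current* level. Let $x$ be the B-output shown at the confirmed level $\ell-1$, or $x_0$ if $\ell=1$.

A group *answers* if one of its members shows a level-$\ell$ card with input $x$. Its answer is the output of the first such member. If all groups answer, let $y$ be the tuple of answers, with $y=x$ when $D=0$. There are three cases.

- Some group does not answer. Then $s$ is the number of answering groups, and no team is wanted.
- All groups answer, but the A-team of $\ell$ shows no level-$\ell$ card with input $y$. Then $s=D$, and this A-team is wanted with key $(\ell,y)$.
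- All groups answer, and the A-team of $\ell$ shows a level-$\ell$ card $(y,z)$. Then $s=D+1$, and the B-team of $\ell$ is wanted with key $(\ell,z)$.

The total progress is $G=(D+2)\sum_jq_j+s$.

**Utilities.** Let $F$ be the number of raised flags. Let $H\le d$ be the Hamming distance between the wanted team's key and the wanted key, or zero if no team is wanted. The functions $G$, $F$ and $H$ do not depend on the lists.

A team's *lookup* is the output of its first listed card that matches its key, or a fixed default if there is none. Let $H'$ be the sum over teams of the Hamming distance between value and lookup. Let $P$ be the number of parties acting illegally. Define
$$\Phi=2\epsilon\big(2JG-JF-(d+1)H-H'\big)-\tfrac14P,\tag{10}$$
$$u_i(a)=\tfrac12+\Phi(a)-\Phi(1,a_{-i}).\tag{11}$$

**Lemma 5 (equilibria reveal the last token)** *For all lists, (11) is a potential game with utilities in $[0,1]$, and $u_i$ depends only on the lists of agent $i$'s party. With probability at least $0.98$ under $Q_L$, in every pure $\epsilon$-NE the last owner shows a card with output $v_L$.*

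*Proof:* Equation (1) is immediate. The terms of $H'$ and $P$ belonging to other parties cancel in (11). One agent affects at most one $q_j$, so it changes the parenthesis in (10) by at most
$$2J\big((D+2)m+D+1\big)+J+(J-1)+d\le5J(D+2)m.$$
It therefore changes the first term of (10) by at most $1/8$, and $u_i\in[1/8,7/8]$.

With probability at least $1-LNR/|X|-LR^2/|Z|\ge0.98$, the following both hold by a union bound:

(C1) In every step $k$, only true cards have input $v_{k-1}$.

(C2) At every level, the true cards are the only pair from the lists of its two teams whose A-output equals their B-input.

Assume these, and consider a pure $\epsilon$-NE. No party acts illegally, since lowering the flag or playing action 1 would gain at least $1/4-1/8>\epsilon$. By (C2), every confirmed level is confirmed by its true cards.

Suppose there is a current level $\ell$. Then $x=x_{\ell-1}$. If some group does not answer, its owner at level $\ell$ can show its true card. This raises $G$ by at least one and gains at least $2\epsilon(2J-(J-1))>\epsilon$. Hence all groups answer and some team is wanted. By (C1), the wanted key consists of $\ell$ and the input of that team's true card. We examine the wanted team in four steps.

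1. Its flag is down. Otherwise, lowering the flag would leave $G$ and $H$ unchanged, because the highest confirmed level of its phase, if any, is served by the other pair. This would gain $2\epsilon J$.
2. Its key is the wanted key. Otherwise, correcting one digit would lower $H$ by one and raise $H'$ by at most $d$. This would gain at least $2\epsilon$.
3. Its value is the true output. By (C1) that output is its lookup, and correcting a digit would gain $2\epsilon$.
4. Raising the flag is now legal. It either raises $s$ by one, or confirms $\ell$ and raises $G$ by at least $(D+2)-(D+1)=1$. The gain is at least $2\epsilon(2J-J-(J-1))=2\epsilon$.

The last step contradicts equilibrium. Thus all $q_j=m$, and the last level is confirmed by its true cards. ■

### C. Main Results

**Theorem 1 (lower bounds)** *There is an absolute constant $c$ such that the following hold.*

*(a) Let $0<\delta<1$, $N\ge c/\delta$, $\epsilon\le\delta/c$, $K\ge S^{40/\delta}$ and $b\le K^{1-\delta}$. Then*
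$$M^*\ge\frac{\delta^2N^2}{c\,p\epsilon}.$$

*(b) For any $K\ge2$ and $b\ge1$, let $d=\lceil\log_K(b^2S^{33})\rceil$. If $N\ge cd$ and $\epsilon\le1/(cd^2)$, then*
$$M^*\ge\frac{N}{c\,d^3p\epsilon},$$
*and no protocol succeeds unless $T\ge N/(cd^3\epsilon)$.*

*Proof:* By Lemma 5, the parties can compute their utilities from their lists and run any successful protocol. The last owner then guesses $v_L$ with probability at least $0.98/2$, so Lemma 4 applies. It remains to choose parameters.

For (a), take $d=4$, $D=\lceil2/\delta\rceil$ and $|Y|=\lceil K^{\delta/2}\rceil$. Since $S^{20}\le K^{\delta/2}$, we have $|X|\le K$, $|Z|\le K^2$ and $K\le|Y|^D\le K^3$. Also $nm\le S/3$, so
$$nm|X||Y|<S^{17}K^{1-\delta/2}\le K.$$
For large $c$, we have $n\ge2$ and $m,g\ge1$, so (8) and (9) hold. Moreover, $n=\Omega(N)$, $m=\Omega(\delta/\epsilon)$ and $g=\Omega(\delta N)$. There are $nm-1$ steps that are $g$-hidden, and the cost is at least $g(nm-1)/(40p)$.

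For (b), take $D=0$. Condition (8) holds because $nm|Z|\le b^2S^{33}\le K^d$. The chain has $L=2nm=\Omega(N/(d^3\epsilon))$ steps, and Lemma 4 gives both claims. ■

**Theorem 2 (optimal number of attempts)** *Fix $\beta>0$ with $\beta\ne1$, and let $b=\lceil K^\beta\rceil$. There is a constant $c_\beta$ such that, whenever $N\ge c_\beta$, $\epsilon\le1/c_\beta$, $T\ge cN\log N/(p\epsilon)$ and $K\ge S^{c_\beta}$,*
$$
M^*=\begin{cases}\Theta\big(N^2/(p\epsilon)\big),&\beta<1,\\ \Theta\big(N/(p\epsilon)\big),&\beta>1.\end{cases}
$$
*The implied constants depend only on $\beta$.*

*Proof:* For $\beta<1$, combine Lemma 1 with Theorem 1(a), taking $\delta=(1-\beta)/2$. For $\beta>1$ and large $c_\beta$, we have $b\ge cNK\log(N/\epsilon)$ and $d\le2\beta+3$. Combine Lemma 2 with Theorem 1(b). ■

In this range, saving messages costs little time. With reliable links, Algorithm 1 uses $O(N/\epsilon)$ rounds, as does Algorithm 2 when $\beta>1$. By Theorem 1(b), this is optimal even among protocols that use every link in every round.

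Theorem 1(a) also covers the algorithm of [1], for any thresholds, whenever $T\lceil\log K\rceil\le K^{1-\delta}$. An empirical frequency with a public initial value is determined by at most $T$ actions, so it fits in one message.

## IV. Mixed Equilibria

A mixed profile is a *well-supported $\epsilon$-NE* if every action played with positive probability is within $\epsilon$ of a best response. Exact mixed equilibria are a special case. We now let each agent output a distribution over its actions.

**Theorem 3** *Let $N\ge c$, $\epsilon\le1/c$ and $K\ge(bS)^{3/\epsilon}$. Any protocol that outputs a well-supported $\epsilon$-NE of every potential game with probability at least $1/2$ has cost at least $N^2/(cp\epsilon)$.*

*Proof:* Put $n=\lfloor N/4\rfloor$ and $m=\lfloor1/(32\epsilon)\rfloor$. Use $2n$ workers and agents $A_j,B_j$ for $j\le n$, with every agent its own party. The chain has $m$ blocks of $n$ levels, and every token set has size $b^2S^{32}$.

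The three steps of the $j$th level in a block are owned by one worker, by $A_j$ and by $B_j$. The worker is uniform among those not yet used in that block. Each agent owns at most $m$ steps, and $nm-1$ steps are $n$-hidden.

An action shows at most $m$ cards, labeled by distinct steps, and action 1 shows none. There are at most $(bS)^{66m}\le K$ such actions. Surplus actions show nothing and are illegal. An action showing a card outside the agent's lists is also illegal.

Let $G$ count the steps $k$ at which a shown input equals a shown output of step $k-1$, treating $v_0$ as always shown. Set $\Phi=2\epsilon G-P/4$ and define utilities by (11). An action contributes between $0$ and $2m$ to $G$, so one agent changes $2\epsilon G$ by at most $1/8$. Utilities therefore lie in $[0,1]$. Each depends only on the agent's own lists, and illegal actions have probability zero in a well-supported $\epsilon$-NE.

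With probability at least $1-L(NR+1)^2/(b^2S^{32})\ge0.99$, the only matches between consecutive steps are those of true cards. Assume this holds. Suppose $k=1$, or the true card of step $k-1$ is shown with probability one. Any legal action of the owner of step $k$ that omits its true card is then at least $2\epsilon$ worse than showing all its true cards.

By induction, every true card is shown with probability one. The last owner reads $v_L$ from any action in its support. Lemma 4 gives cost at least $n(nm-1)/(40p)$. ■

## V. Conclusion

For potential games with sufficiently many actions, we determined the number of attempts needed to reach a pure $\epsilon$-NE over unreliable links, up to constant factors. It drops by a factor of $N$ as the exponent of the message length $K^\beta$ passes one. Below this threshold, agents may have to search for whoever should move next. Above it, the symmetry of incentives in a potential game lets them compute who that is.

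The lower bounds are worst-case statements and leave room for savings in structured games. Three cases remain open: the boundary $\beta=1$, the quadratic bound for small action sets and short messages, and approximate mixed equilibria that are not well supported.
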